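# The Bayes Risk of the Bayesian BTL Model in Every Norm and on Every Comparison Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of skills in the Bradley–Terry–Luce (BTL) model with Gamma priors, when the distortion is the $r$-th power of an arbitrary norm. Alsan, Prasad and Tan gave an asymptotic lower bound on the Bayes risk that depends on the comparison graph only through its degrees. We show that the difference of two independent posterior draws is exactly a Gaussian mixture, whose precision is a rescaled, grounded Laplacian of the graph. This identifies the Bayes risk within a factor $2^{r/2}$ for every norm, graph, sample size and Gamma prior, and exactly for squared Euclidean error. We deduce an explicit non-asymptotic lower bound, valid in every norm, which exceeds the earlier bound in its asymptotic regime. When the prior shapes are at least two, the posterior mean attains the explicit bound on every graph, within a factor 2 for squared error and within a factor depending only on $p$ and $r$ for $\ell_p$ norms, $p<\infty$. Applications include the sharp sup-norm risk of a round robin and the model with home-field advantage.

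## I. Introduction

Sports ratings, consumer surveys and evaluations of language models all turn pairwise outcomes into scores. In the BTL model each item has a positive skill and wins a comparison with probability proportional to it. A basic question is how the attainable accuracy depends on the graph of compared pairs.

Most answers are frequentist. Shah et al. [3] related the minimax squared error to the Laplacian spectrum. Hendrickx, Olshevsky and Saligrama [4] showed that effective resistance governs the error once each pair is compared often enough. Entrywise guarantees on general graphs appear in [5] and, more recently, in [6], [7]. These works treat particular norms, and their guarantees typically depend on a bound on the ratios of the skills.

In the Bayesian model of Caron and Doucet [2] the skills are independent Gamma variables, so no such bound is available. Alsan, Prasad and Tan [1, Theorem 2] bounded its Bayes risk from below in an arbitrary norm, using an inequality of Xu and Raginsky [8], and asked for matching upper bounds. Theirs is the closest work to ours, and we know of no later improvement of it. General-purpose lower bounds based on volumes [9] or on Fisher information [10] do not by themselves settle this question.

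### A. Main Contributions

- Proposition 1 gives an exact Gaussian mixture representation of the symmetrized posterior.
- Theorem 1 bounds the Bayes risk from both sides in every norm, with constants depending only on $r$. It also gives a lower bound that involves only the prior and the graph. Corollary 1 shows that this bound improves [1, Theorem 2] by an unbounded factor as the comparisons accumulate.
- Theorem 2 matches the explicit bound for $\ell_p$ norms of arbitrary linear images of the error.

Section IV applies these results to two questions.

- (q.1) Does a chain of comparisons have smaller mean squared error (MSE) than a star, as the bounds of [1] suggest?
- (q.2) What is the sup-norm risk of a round robin?

Section V treats home-field advantage. The longer proofs are in the appendices.

## II. Preliminaries

We write $\odot$ for the coordinatewise product, $\preceq$ for the positive semidefinite order, and $\delta_i$ for the $i$-th unit vector. The Gamma law with shape $\alpha$ and rate $\beta$ is $\mathcal G(\alpha,\beta)$, and $\psi$ is the digamma function. The vector $G\sim N(0,I_k)$ is independent of everything else. We use freely that $\mathbb E\|X\|^r$, $r\ge1$, increases with the covariance of a centered Gaussian $X$.

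### A. The Bayesian BTL model

There are $k$ items with independent skills $\Lambda_i\sim\mathcal G(a_i,b_i)$, where $a_i,b_i>0$. The comparison graph has edge set $\mathcal E$. It may be disconnected and may have parallel edges. On an edge $e=\{i,j\}$ the two items play $n_e\ge1$ independent games. Given $\Lambda=\lambda$, item $i$ wins each with probability
$$P_{ei}=\frac{K_{ei}\lambda_i}{\ell_e(\lambda)},\qquad \ell_e(\lambda)=K_{ei}\lambda_i+K_{ej}\lambda_j .$$
The basic model has $K_{ei}=K_{ej}=1$. We allow known positive weights for use in Section V.

Let $\Omega$ denote the data and $\Omega_i$ the number of wins of item $i$. Put $n_i=\frac12\sum_{e\ni i}n_e$. For a norm on $\mathbb R^k$ and $r\ge1$, the Bayes risk is
$$R_{\mathrm B}=\inf_\varphi\mathbb E\|\Lambda-\varphi(\Omega)\|^r .$$

Following [2], let $Z_e\sim\mathcal G(n_e,\ell_e(\Lambda))$ be independent given $(\Lambda,\Omega)$. The posterior density of $(\Lambda,Z)$ is proportional to
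$$\prod_i\lambda_i^{a_i+\Omega_i-1}e^{-b_i\lambda_i}\prod_e z_e^{n_e-1}e^{-z_e\ell_e(\lambda)}. \tag{1}$$
A *replica* $(\Lambda',Z')$ is a second draw from the posterior, independent of $(\Lambda,Z)$ given the data.

Define positive definite $k\times k$ matrices by
$$s^TM(\lambda,z)s=\sum_i b_i\lambda_is_i^2+\sum_{e=\{i,j\}}z_e\ell_e(\lambda)P_{ei}P_{ej}(s_i-s_j)^2,$$
$$s^TH(\lambda)s=\sum_i b_i\lambda_is_i^2+\sum_{e=\{i,j\}}n_eP_{ei}P_{ej}(s_i-s_j)^2,$$
and $H_*(\lambda)=H(\lambda)+\operatorname{diag}((2-a_i)_+)$. Put
$$\Phi=\mathbb E\|\Lambda\odot M(\Lambda,Z')^{-1/2}G\|^r,\qquad \Psi=\mathbb E\|\Lambda\odot H(\Lambda)^{-1/2}G\|^r,$$
and define $\Psi_*$ like $\Psi$, with $H_*$ in place of $H$. All three are finite, since the matrices dominate $\operatorname{diag}(b_i\lambda_i)$. The quantities $\Psi$ and $\Psi_*$ involve neither the data nor the posterior, and they coincide when all $a_i\ge2$.

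### B. Known Bounds and Tools

*1) The entropy bound.* Let $V_k$ be the volume of the unit ball and $c_{k,r}=\frac{k}{re}(V_k\Gamma(1+k/r))^{-r/k}$. A random vector with differential entropy $h(X)$ satisfies [8]
$$\mathbb E\|X\|^r\ge c_{k,r}e^{rh(X)/k}. \tag{2}$$
Theorem 2 of [1] states that, as all $n_i\to\infty$, $R_{\mathrm B}$ is asymptotically at least
$$R_{\mathrm{APT}}=c_{k,r}\prod_i\left(\frac{2\pi e^{2\psi(a_i)}}{b_i^2(a_i+n_i)}\right)^{r/(2k)}.$$

*2) The Sabot–Tarrès–Zeng integral* [11], in the form of Letac and Wesołowski [12, Theorem 2.2]. Let $J$ be a symmetric $N\times N$ matrix with nonnegative entries and zero diagonal. Put $Q_q=\operatorname{diag}(q)-J$ and $\mathcal C=\{q:Q_q\succ0\}$. For $\zeta\in(0,\infty)^N$ and $\eta\in[0,\infty)^N$,
$$\int_{\mathcal C}e^{-\zeta^TQ_q\zeta-\eta^TQ_q^{-1}\eta}\frac{dq}{\sqrt{\det Q_q}}=\pi^{N/2}\frac{e^{-2\eta^T\zeta}}{\prod_u\zeta_u}. \tag{3}$$
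For $q\in\mathcal C$, the entries of $Q_q^{-1}$ are nonnegative, by Stieltjes' lemma [12, Section 2.2].

*3) Alexandrov's inequality* [13]. For nonnegative vectors $u,v\in\mathbb R^d$ and a nonnegative $d\times(d-2)$ matrix $B$, permanents satisfy
$$\operatorname{per}(u,v,B)^2\ge\operatorname{per}(u,u,B)\operatorname{per}(v,v,B).$$

*4) Localization* [14, Lemma 2.5]. Let $g_1,g_2$ be lower semicontinuous integrable functions on $\mathbb R^k$ with positive integrals. Then there are $\theta_0,v\in\mathbb R^k$ and an affine $l:[0,1]\to[0,\infty)$ such that $\int_0^1l(t)^{k-1}g_i(\theta_0+tv)\,dt>0$ for $i=1,2$.

*5) The Brascamp–Lieb inequality* [15]. Under a density proportional to $e^{-V}$ with $\nabla^2V\succ0$, every square-integrable $C^1$ function satisfies $\operatorname{Var}f\le\mathbb E[\nabla f^T(\nabla^2V)^{-1}\nabla f]$.

## III. Main Analytical Results

### A. Bounds in an Arbitrary Norm

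We first state the main theorem and compare it with [1]. Its proof closes the subsection.

**Theorem 1.** *For every comparison graph, all $n_e\ge1$, all $a_i,b_i>0$, every norm and every $r\ge1$,*
$$2^{-r/2}\,\Phi\le R_{\mathrm B}\le2^{r/2}\,\Phi \tag{4}$$
*and*
$$R_{\mathrm B}\ge2^{-r}\,\Psi_* . \tag{5}$$
*The posterior mean achieves the upper bound. For squared Euclidean error, $R_{\mathrm B}=\Phi\ge\Psi_*/2$.*

**Corollary 1.** *For every norm and $r\ge1$,*
$$2^{-r}\Psi_*\ge R_{\mathrm{APT}}\prod_i\left(\frac{e\,(a_i+n_i)}{4\max\{a_i,2\}+2n_i}\right)^{r/(2k)}. \tag{6}$$
*The product exceeds 1 as soon as $n_i\ge6\max\{a_i,2\}$ for all $i$. Moreover,*
$$\Psi_*\ge\mathbb E|G_1|^r\;\mathbb E\frac{\|\Lambda\|^r}{\left(\sum_i[b_i\Lambda_i+(2-a_i)_+]\right)^{r/2}}. \tag{7}$$
*Hence, for fixed $k$ and prior, $2^{-r}\Psi_*/R_{\mathrm{APT}}\to\infty$ as the $n_i\to\infty$.*

The corollary is proved in Appendix D. The theorem rests on two propositions, proved in Appendices A and B, and a lemma.

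**Proposition 1.** *Conditionally on $\Omega$,*
$$\Lambda-\Lambda'\overset{d}{=}\sqrt2\;\Lambda\odot M(\Lambda,Z')^{-1/2}G .$$

The matrix combines the skills of one draw with the latent variables of the other. The next proposition lets us remove the second draw.

**Proposition 2.** *Suppose that all $a_i\ge2$. Add to the data counts $\Xi_i\sim\mathrm{Poisson}(b_i\Lambda_i)$, independent of each other and of $\Omega$ given $\Lambda$. Let $(\Lambda',Z')$ be a replica given $(\Omega,\Xi)$. Then, for every edge $e$,*
$$\mathbb E[Z'_e\mid\Lambda]\le 2n_e/\ell_e(\Lambda).$$

The lemma is an elementary comparison of the kind studied in [16].

**Lemma 1.** *If $A$ is a random positive definite matrix, independent of $G$, with $\mathbb EA\preceq B$, then $\mathbb E\|A^{-1/2}G\|^r\ge\mathbb E\|B^{-1/2}G\|^r$ for every norm and $r\ge1$.*

*Proof.* After a linear change of variables, $B=I$. We may assume that the left side is finite, so that $S=\mathbb EA^{-1/2}$ exists. Since $t^{-1/2}\ge(3-t)/2$, we have $S\succeq I$, and so $S^2\succeq I$. Jensen's inequality given $G$ yields $\mathbb E\|A^{-1/2}G\|^r\ge\mathbb E\|SG\|^r\ge\mathbb E\|G\|^r$. ∎

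*Proof of Theorem 1.* For any estimator, $\Lambda-\varphi(\Omega)$ and $\Lambda'-\varphi(\Omega)$ have the same law. The triangle inequality and Jensen's inequality therefore give
$$2^{-r}\mathbb E\|\Lambda-\Lambda'\|^r\le R_{\mathrm B}\le\mathbb E\|\Lambda-\mathbb E[\Lambda\mid\Omega]\|^r\le\mathbb E\|\Lambda-\Lambda'\|^r .$$
By Proposition 1 the last term is $2^{r/2}\Phi$, which proves (4). For squared Euclidean error, $R_{\mathrm B}=\frac12\mathbb E\|\Lambda-\Lambda'\|_2^2=\Phi$.

To prove (5), suppose first that all $a_i\ge2$. Revealing $\Xi$ cannot increase the risk. Given $\Xi$, we have a Bayesian BTL model with shapes $a_i+\Xi_i$ and rates $2b_i$. Let $\widetilde M$ be its matrix $M(\Lambda,Z')$. Applying (4) given $\Xi$ and averaging,
$$R_{\mathrm B}\ge2^{-r/2}\,\mathbb E\|\Lambda\odot\widetilde M^{-1/2}G\|^r .$$
For squared Euclidean error the prefactor can be replaced by 1. Proposition 2 gives $\mathbb E[\widetilde M\mid\Lambda]\preceq2H(\Lambda)$. By Lemma 1, applied given $\Lambda$ to the norm $x\mapsto\|\Lambda\odot x\|$, the expectation is at least $2^{-r/2}\Psi$. This proves both explicit bounds when all $a_i\ge2$.

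In general, first reveal conditionally independent variables $T_i\sim\mathcal G(2-a_i,\Lambda_i)$ for the items with $a_i<2$, and set $T_i=0$ for the others. Given $T$, the skills are independent with laws $\mathcal G(\max\{a_i,2\},b_i+T_i)$. The previous case applies, with matrix $H(\Lambda)+\operatorname{diag}(T_i\Lambda_i)$. Its mean given $\Lambda$ is $H_*(\Lambda)$, so a second use of Lemma 1 completes the proof. ∎

### B. Matching Upper Bounds

The next theorem, proved in Appendix C, bounds the risk from above by the explicit quantity $\Psi$.

**Theorem 2.** *Let $\|x\|=\|Ax\|_p$, where $A$ is an injective $d\times k$ matrix and $1\le p<\infty$. For every comparison graph, all $a_i,b_i>0$ and $r\ge1$,*
$$R_{\mathrm B}\le\mathbb E\|\Lambda-\mathbb E[\Lambda\mid\Omega]\|^r\le\left(12\max\{r,2p\}\right)^r\Psi .$$
*For squared Euclidean error, $R_{\mathrm B}\le\Psi$.*

Thus, if all $a_i\ge2$, then uniformly in $k$, the graph, the sample sizes and the prior,
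$$\tfrac12\Psi^{1/r}\le R_{\mathrm B}^{1/r}\le12\max\{r,2p\}\,\Psi^{1/r},$$
and the minimum MSE lies between $\Psi/2$ and $\Psi$. For $p=\infty$ and $d\ge3$, comparison with the $\ell_{\log d}$ norm gives the upper constant $12e\max\{r,2\log d\}$.

### C. Discussions

*1) Tightness of the earlier bound.* The simulations in [1] were read as suggesting that $R_{\mathrm{APT}}$ becomes tight with many comparisons. By (7), this cannot hold for the risk as defined there. The reason is that the games carry no information about the common scale of the skills. The scale is not the only source of the gap: $R_{\mathrm{APT}}$ also misses the bottlenecks of the graph and the effect of unusually strong items, as Section IV shows.

*2) Origins of the method.* Proposition 1 has a one-dimensional antecedent in Bondesson's theory of hyperbolically completely monotone densities [17]. Those laws are generalized Gamma convolutions, so their symmetrizations are normal variance mixtures. Fixing the product of two independent copies, as we do in Appendix A, is a device from that theory. The integral (3) comes from the study of reinforced random walks. To our knowledge, its use for this posterior and the identification of the mixing law with that of $(\Lambda,Z')$ are new. The passage from scalar to $\ell_p$-valued functions in Appendix C adapts the extrapolation arguments of Matoušek and Naor [18].

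## IV. Effect of Graph Structure on the Risk

In this section we take the basic model with $a_i=a$ and $b_i=b$. Let $L$ be the Laplacian with edge weights $n_e$. Both corollaries are proved in Appendix D.

### A. Trees

**Corollary 2.** *Let $a>1$ and $\tau=\frac{a(a+1)}{b^2}\operatorname{Tr}\left[(aI+L/4)^{-1}\right]$. For squared Euclidean error and every graph,*
$$\frac{a}{2(a+3)}\,\tau\le R_{\mathrm B}\le\frac{a}{a-1}\,\tau .$$

Put $m$ games on each edge of a tree. For the star, the nonzero eigenvalues of $L$ are at least $m$, so the trace is at most $1/a+4k/m$. For the chain, $L/4$ has eigenvalues $m\sin^2(\pi j/2k)$, $0\le j<k$. At least $2k/(\pi\sqrt m)$ of these are at most 1, so the trace is at least $2k/(\pi(a+1)\sqrt m)$.

(a.1) For $m=k$ and fixed $a$, the minimum MSE of the chain exceeds that of the star by a factor of order at least $\sqrt k$. This reverses the ordering of the lower bounds in [1, Corollary 3], and agrees with the frequentist picture in [3], [4].

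### B. The Round Robin

**Corollary 3.** *Fix $a\ge2$, and let every pair play $m\ge1$ games. For the sup norm, $r=1$ and $k\ge k_0(a)$,*
$$R_{\mathrm B}\asymp\frac1b\left(\frac{\log k}{\sqrt k}+\frac{\log^2k}{\sqrt{mk}}\right),$$
*with constants depending only on $a$.*

(a.2) A single round robin has sup-norm risk of order $\log^2k/(b\sqrt k)$, whereas $R_{\mathrm{APT}}\asymp1/(b\sqrt k)$. By Corollary 2 and symmetry, each coordinate has MSE $O(1/(b^2k))$. A Gaussian error with the true MSE matrix would therefore have sup norm only $O(\sqrt{\log k}/(b\sqrt k))$. The randomness of the covariance in Theorem 1 is thus essential.

## V. Extension to Home-Field Advantage

Suppose that a host $i$ beats a visitor $j$ with probability $\vartheta\lambda_i/(\vartheta\lambda_i+\lambda_j)$, as in [1], [2]. Use one edge for each ordered pair that plays, with weight $\vartheta$ at the host and 1 at the visitor.

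**Corollary 4.** *If $\vartheta$ is known, Theorems 1 and 2 hold for this model. If $\vartheta$ is random and independent of $\Lambda$, the Bayes risk for $\Lambda$ is at least $2^{-r}\mathbb E\,\Psi_*(\vartheta)$.*

*Proof.* The first case is an instance of Section II-A. In the second, reveal $\vartheta$ and apply (5). ∎

## VI. Conclusions

We represented the symmetrized BTL posterior exactly as a Gaussian mixture, and obtained two-sided bounds on the Bayes risk in every norm. The quantity $\Phi$ in those bounds still involves a posterior draw. The explicit lower bound (5) holds in full generality, but we have matched it on all graphs only for $\ell_p$-type norms and shapes $a_i\ge2$, with a logarithmic loss at $p=\infty$. Whether $R_{\mathrm B}\le C_r\Psi$ holds for every norm remains open.

## Appendix A: Proof of Proposition 1

Fix $\Omega$, and index vectors by the disjoint union of $\{1,\dots,k\}$ and $\mathcal E$. Let $J_{ie}=J_{ei}=K_{ei}$ for $i\in e$, and let all other entries of $J$ vanish. Put
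$$\eta=(b,0),\qquad\alpha=\big((a_i+\Omega_i)_i,(n_e)_e\big),\qquad x=(\Lambda,Z'),\qquad x'=(\Lambda',Z).$$
By (1), the density of $(x,x')$ is proportional to
$$\prod_u(x_ux'_u)^{\alpha_u-1}\exp\left(-x^TJx'-\eta^T(x+x')\right).$$
Integrating out $x'$, the density of $x$ is proportional to
$$e^{-\eta^Tx}\prod_ux_u^{\alpha_u-1}(\eta+Jx)_u^{-\alpha_u}. \tag{8}$$

*Step 1: a Gaussian mixture.* Let $y=(x-x')/2$, $\rho=x\odot x'$ and $\zeta=(x+x')/2$. Then $y$ ranges over the whole space and $\rho$ over the positive orthant. Also
$$\zeta_u^2=\rho_u+y_u^2,\qquad dx\,dx'=\frac{d\rho\,dy}{\prod_u\zeta_u},\qquad x^TJx'=\zeta^TJ\zeta-y^TJy .$$
So the density of $(\rho,y)$ is proportional to
$$\prod_u\rho_u^{\alpha_u-1}\;e^{y^TJy}\;\frac{e^{-\zeta^TJ\zeta-2\eta^T\zeta}}{\prod_u\zeta_u}.$$
By (3), the last fraction is a constant multiple of
$$\int_{\mathcal C}\exp\Big(-\sum_uq_u(\rho_u+y_u^2)-\eta^TQ_q^{-1}\eta\Big)\frac{dq}{\sqrt{\det Q_q}}.$$
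Integrate out $\rho$ by Tonelli's theorem. The density of $y$ is proportional to
$$\int_{\mathcal C}\sqrt{\det Q_q}\;e^{-y^TQ_qy}\,w(q)\,dq,\qquad w(q)=\frac{e^{-\eta^TQ_q^{-1}\eta}}{\det Q_q}\prod_uq_u^{-\alpha_u}.$$
Hence $x-x'=2y$ is a mixture of the laws $N(0,2Q_q^{-1})$, with mixing density proportional to $w$.

*Step 2: the mixing law.* For a positive vector $\xi=(\lambda,z)$, put $q_u(\xi)=(\eta+J\xi)_u/\xi_u$. Then $Q_{q(\xi)}\xi=\eta$, and expanding gives
$$(\xi\odot s)^TQ_{q(\xi)}(\xi\odot s)=\sum_ib_i\lambda_is_i^2+\sum_e\sum_{i\in e}z_eK_{ei}\lambda_i(s_i-s_e)^2. \tag{9}$$
So $q(\xi)\in\mathcal C$. Conversely, for $q\in\mathcal C$ the vector $\xi=Q_q^{-1}\eta$ is nonnegative. The equation $q_u\xi_u=(\eta+J\xi)_u$ shows that it is positive, first at the items and then at the edges. Thus $\xi\mapsto q(\xi)$ is a diffeomorphism from the positive orthant onto $\mathcal C$.

Differentiating $Q_q\xi=\eta$ gives $\operatorname{diag}(\xi)\,dq=-Q_q\,d\xi$, so the Jacobian is $\det Q_q/\prod_u\xi_u$. Since $\eta^TQ_q^{-1}\eta=\eta^T\xi$, the measure $w(q)\,dq$ becomes exactly (8). The mixing variable $\xi$ therefore has the law of $(\Lambda,Z')$.

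*Step 3: the item coordinates.* Given $\xi$, write the Gaussian vector as $\sqrt2\,\xi\odot s$. The precision form of $s$ is (9). The precision form of its item coordinates is obtained by minimizing over each $s_e$. For $e=\{i,j\}$ the minimum of the $e$-th term is $z_e\ell_e(\lambda)P_{ei}P_{ej}(s_i-s_j)^2$. The resulting matrix is $M(\lambda,z)$. ∎

## Appendix B: Proof of Proposition 2

Let $\beta_i=\Omega_i+\Xi_i$, and define coefficients $g$ and $g_e$ by
$$\Pi(\lambda)=\exp(b^T\lambda)\prod_e\ell_e(\lambda)^{n_e}=\sum_\beta g(\beta)\lambda^\beta,\qquad\frac{\Pi(\lambda)}{\ell_e(\lambda)}=\sum_\beta g_e(\beta)\lambda^\beta .$$
Coefficients with a negative index are zero. Given $\Lambda=\lambda$, the generating function of $\beta$ is $t\mapsto\Pi(t\odot\lambda)/\Pi(\lambda)$. Thus
$$\mathbb P(\beta\mid\Lambda=\lambda)=g(\beta)\lambda^\beta/\Pi(\lambda). \tag{10}$$
The posterior is (1) with $\beta_i$ in place of $\Omega_i$ and $2b_i$ in place of $b_i$.

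Fix $\beta$ with $g(\beta)>0$. Because of the exponential factor, the supports of $g$ and $g_e$ are closed under increasing a coordinate. So $g(\beta+\delta_i)>0$. For $e=\{i,j\}$ we also get $g_e(\beta)>0$, since $g(\beta)=K_{ei}g_e(\beta-\delta_i)+K_{ej}g_e(\beta-\delta_j)$. Define
$$\mu_i=\frac{g(\beta)}{g(\beta+\delta_i)},\qquad\nu_i=\frac{2}{\mathbb E[1/\Lambda'_i\mid\beta]},\qquad F_i(\lambda)=b_i\lambda_i+\sum_{e\ni i}\frac{n_eK_{ei}\lambda_i}{\ell_e(\lambda)}.$$
The expectation is finite because $a_i>1$. We show that $\mu\le\nu$.

*Step 1: $F_i(\mu)\le\beta_i+1$.* Compare the coefficients of $\lambda^\beta$ in $\partial_i\Pi=b_i\Pi+\sum_{e\ni i}n_eK_{ei}\Pi/\ell_e$, and divide by $g(\beta+\delta_i)$. This gives
$$\beta_i+1=b_i\mu_i+\sum_{e\ni i}n_eK_{ei}\mu_i\frac{g_e(\beta)}{g(\beta)}.$$
It suffices to show that $\ell_e(\mu)g_e(\beta)/g(\beta)\ge1$. For $e=\{i,j\}$, put $\beta^\pm=\beta\pm(\delta_i-\delta_j)$. Then $g(\beta+\delta_i)=K_{ei}g_e(\beta)+K_{ej}g_e(\beta^+)$, and symmetrically for $j$. Hence
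$$\frac{\ell_e(\mu)g_e(\beta)}{g(\beta)}=\frac1{1+s}+\frac1{1+t},\qquad s=\frac{K_{ej}g_e(\beta^+)}{K_{ei}g_e(\beta)},\quad t=\frac{K_{ei}g_e(\beta^-)}{K_{ej}g_e(\beta)}.$$
This is at least 1 exactly when $st\le1$, that is, when
$$g_e(\beta^+)\,g_e(\beta^-)\le g_e(\beta)^2. \tag{11}$$

If $\beta_i\beta_j=0$, the left side vanishes. Otherwise, the three coefficients belong to one homogeneous component of $\Pi/\ell_e$. That component is a product of linear forms with nonnegative coefficients. Let $B$ be the matrix whose rows are these forms. Then $\beta!\,g_e(\beta)$ is the permanent of the matrix in which column $l$ of $B$ is repeated $\beta_l$ times, and likewise for $\beta^\pm$. Alexandrov's inequality and $\beta^+!\,\beta^-!\ge(\beta!)^2$ give (11).

*Step 2: $F_i(\nu)\ge\beta_i+1$.* The function $(u,v)\mapsto(K_{ei}/u+K_{ej}/v)^{-1}$ is concave, increasing and homogeneous of degree one. Applying Jensen's inequality at $(1/\Lambda'_i,1/\Lambda'_j)$ gives
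$$\mathbb E[Z'_e\mid\beta]=n_e\,\mathbb E[1/\ell_e(\Lambda')\mid\beta]\le2n_e/\ell_e(\nu).$$
Given $(Z',\beta)$, the variable $\Lambda'_i$ is Gamma with shape $a_i+\beta_i$ and rate $2b_i+\sum_{e\ni i}K_{ei}Z'_e$. Taking the mean of its reciprocal,
$$(a_i+\beta_i-1)\frac2{\nu_i}=2b_i+\sum_{e\ni i}K_{ei}\mathbb E[Z'_e\mid\beta]\le\frac{2F_i(\nu)}{\nu_i}.$$
The claim follows from $a_i\ge2$.

*Step 3: comparison.* Suppose that $c=\max_l\mu_l/\nu_l>1$, attained at $i$. Then $\ell_e(\mu)\le c\,\ell_e(\nu)$ for all $e$, so $\mu_i/\ell_e(\mu)\ge\nu_i/\ell_e(\nu)$. Also $b_i\mu_i>b_i\nu_i$. Thus $F_i(\mu)>F_i(\nu)$, contradicting Steps 1 and 2. So $\mu\le\nu$.

*Step 4: averaging.* By (10),
$$\mathbb E[1/\Lambda'_i\mid\Lambda=\lambda]\le2\,\mathbb E[1/\mu_i\mid\Lambda=\lambda]\le\frac2{\Pi(\lambda)}\sum_\beta g(\beta+\delta_i)\lambda^\beta\le\frac2{\lambda_i}.$$
The Jensen argument of Step 2, now conditional on $\Lambda$, gives $\mathbb E[Z'_e\mid\Lambda]\le2n_e/\ell_e(\Lambda)$. ∎

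## Appendix C: Proof of Theorem 2

Fix $\Omega$. The posterior law $\sigma$ of $\theta=\log\Lambda$ has density proportional to $e^{-V}$, where
$$V(\theta)=\sum_i\left(b_ie^{\theta_i}-(a_i+\Omega_i)\theta_i\right)+\sum_en_e\log\ell_e(e^\theta).$$
Its Hessian is $H=H(e^\theta)$. The Brascamp–Lieb inequality for each $e^{\theta_i}$ gives $R_{\mathrm B}\le\Psi$ for squared Euclidean error. The general case needs an $L^1$ inequality. Write $|\nabla\phi|_H=(\nabla\phi^TH^{-1}\nabla\phi)^{1/2}$.

**Lemma 2.** *Let $\phi\ge0$ be $C^1$ and vanish outside a closed set $D$ with $\sigma(D)\le1/2$. If $\phi$ and $|\nabla\phi|_H$ are integrable, then $\int\phi\,d\sigma\le4.75\int|\nabla\phi|_H\,d\sigma$.*

*Proof.* With $\lambda=e^\theta$, the difference $V(\theta+h)+V(\theta-h)-2V(\theta)$ equals
$$\sum_i2b_i\lambda_i(\cosh h_i-1)+\sum_{e=\{i,j\}}n_e\log\left(1+2P_{ei}P_{ej}(\cosh(h_i-h_j)-1)\right).$$
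We have $2(\cosh x-1)\ge x^2$. For nonnegative arguments, $x\ge\log(1+x)$ and $\sum\log(1+x_l)\ge\log(1+\sum x_l)$. Hence
$$V(\theta+h)+V(\theta-h)-2V(\theta)\ge\log(1+h^THh). \tag{12}$$

Suppose that the lemma fails. Apply localization to $(\phi-4.75|\nabla\phi|_H)e^{-V}$ and $(0.501-\mathbf 1_D)e^{-V}$. We obtain a segment $\theta_t=\theta_0+tv$ and a log-concave probability density $f(t)\propto l(t)^{k-1}e^{-V(\theta_t)}$ on $[0,1]$ with
$$\int\phi f>4.75\int|\nabla\phi|_Hf,\qquad\int\mathbf 1_Df<0.501. \tag{13}$$
Here $v\ne0$, since otherwise the second inequality forces $\phi(\theta_0)=0$, contradicting the first. Extend $f$ by zero, and let $F$ be its distribution function.

Fix $t\in(0,1)$. Put $\kappa(t)=v^TH(e^{\theta_t})v$ and $s=\sqrt{3/\kappa(t)}$. By (12) and the log-concavity of $l^{k-1}$,
$$f(t+s)f(t-s)\le f(t)^2/4 .$$
We claim that on one side of $t$, the density is at most $2f(t)$ up to distance $s$, and at most $f(t)/2$ at distance $s$.

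- If both values $f(t\pm s)$ are at most $f(t)/2$, take a side on which $f\le f(t)$. One exists by unimodality.
- Otherwise, say $f(t-s)>f(t)/2$. Then $f(t+s)<f(t)/2$. For $0\le x\le s$, log-concavity gives $f(t+x)\le f(t)^2/f(t-x)\le2f(t)$.

On that side, the density at distance $x\ge s$ is at most $2^{-x/s}f(t)$. Therefore
$$\min\{F(t),1-F(t)\}\le\Big(2+\frac1{2\ln2}\Big)sf(t)\le\frac{4.72\,f(t)}{\sqrt{\kappa(t)}}.$$
Let $c$ be the value of $\phi$ at the median of $f$. The derivative of $\phi$ along the segment satisfies $|\phi'|\le\sqrt\kappa\,|\nabla\phi|_H$, so
$$\int|\phi-c|f\le\int|\phi'|\min\{F,1-F\}\le4.72\int|\nabla\phi|_Hf .$$
Finally, $\int\phi f\le\int_D|\phi-c|f+0.501c$ and $0.499c\le\int_{D^c}|\phi-c|f$. So $\int\phi f\le\frac{501}{499}\cdot4.72\int|\nabla\phi|_Hf$, which contradicts (13). ∎

We now prove the general bound. By continuity we may assume $p,r>1$. Delete the zero rows of $A$. Let $Y=A\Lambda-c(\Omega)$, where $c(\Omega)$ is the vector of coordinatewise posterior medians of $A\Lambda$. The functions
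$$\phi_j^\pm(y)=(y_j)_\pm^p\,\|y\|_p^{r-p},\qquad\phi_j^\pm(0)=0,$$
are $C^1$ and sum to $\|y\|_p^r$. By the product rule and Hölder's inequality,
$$\sum_{j,\pm}|\nabla\phi_j^\pm(y)^Tv|\le(p+|r-p|)\,\|y\|_p^{r-1}\|v\|_p .$$

As a function of $\theta$, $\phi_j^\pm(Y)$ vanishes outside the closed set $\{\pm Y_j\ge0\}$, which has posterior probability $1/2$. With $X=\Lambda\odot H^{-1/2}G$,
$$|\nabla_\theta\,\phi_j^\pm(Y)|_H=\sqrt{\pi/2}\;\mathbb E_G\,|\nabla\phi_j^\pm(Y)^TAX| .$$
The function and this gradient norm grow at most polynomially in $\Lambda$, so they are integrable. Apply Lemma 2, sum over $j$ and the signs, and average over $\Omega$. Since $4.75\sqrt{\pi/2}<6$,
$$\mathbb E\|Y\|_p^r\le6\max\{r,2p\}\,\mathbb E\left[\|Y\|_p^{r-1}\|AX\|_p\right].$$
Hölder's inequality gives $(\mathbb E\|Y\|_p^r)^{1/r}\le6\max\{r,2p\}\Psi^{1/r}$. Since $A(\Lambda-\mathbb E[\Lambda\mid\Omega])=Y-\mathbb E[Y\mid\Omega]$, passing to the posterior mean costs at most a factor 2. ∎

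## Appendix D: Proofs of Corollaries 1–3

*Proof of Corollary 1.* Apply (2) given $\Lambda$, and then Jensen's inequality. As $\mathbb E\log\Lambda_i=\psi(a_i)-\log b_i$,
$$\Psi_*\ge c_{k,r}(2\pi e)^{r/2}\exp\Big(\frac rk\sum_i(\psi(a_i)-\log b_i)-\frac r{2k}\mathbb E\log\det H_*\Big).$$
Hadamard's inequality, Jensen's inequality and $P_{ei}P_{ej}\le1/4$ give
$$\mathbb E\log\det H_*\le\sum_i\log(\max\{a_i,2\}+n_i/2).$$
This proves (6). The threshold follows from $6(e-2)>4$.

By Cauchy–Schwarz, $H_*^{-1}\succeq\mathbf 1\mathbf 1^T/(\mathbf 1^TH_*\mathbf 1)$, which gives (7). Its right side is positive and does not depend on the graph, while $R_{\mathrm{APT}}\to0$. ∎

*Proof of Corollary 2.* Let $\mathbb E_i$ denote the prior expectation with the shape of item $i$ raised to $a+2$. Then
$$\Psi=\frac{a(a+1)}{b^2}\sum_i\mathbb E_i[H^{-1}]_{ii},$$
and likewise for $\Psi_*$. We have $\mathbb E_iH_*\preceq(a+3)I+L/4$. Convexity of the matrix inverse and $R_{\mathrm B}\ge\Psi_*/2$ give the lower bound.

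Next, $[H^{-1}]_{ii}$ is the effective resistance from $i$ to the ground in the following network. Item $j$ is joined to the ground by a resistance $1/(b\Lambda_j)$, and $e=\{j,l\}$ has resistance $(2+\Lambda_j/\Lambda_l+\Lambda_l/\Lambda_j)/n_e$. Under $\mathbb E_i$ these have means at most $1/(a-1)$ and $4a/((a-1)n_e)$. By Thomson's principle, effective resistance is concave and increasing in the resistances. So
$$\mathbb E_i[H^{-1}]_{ii}\le\frac a{a-1}\left[(aI+L/4)^{-1}\right]_{ii}.$$
Now use $R_{\mathrm B}\le\Psi$. ∎

*Proof of Corollary 3.* By scaling, take $b=1$. Let $S=\sum_i\Lambda_i$. Constants depend only on $a$.

*Lower bound.* Since $\mathbb P(\Lambda_i\ge\frac12\log k)\ge k^{-1/2}$, with probability tending to one we have $S\le2ak$ and at least $\sqrt k/2$ items with $\Lambda_i\ge\frac12\log k$. Then (7) gives $\Psi\ge c\log k/\sqrt k$.

Also, $H\preceq2\operatorname{diag}(H_{ii})$ and $H_{ii}\le\Lambda_i+mS/\Lambda_i$. Given $\Lambda$, the covariance in $\Psi$ thus dominates that of independent Gaussians with variances $\Lambda_i^2/(2H_{ii})$. On the event above, at least $\sqrt k/2$ of these variances exceed $c\log^3k/(mk)$. Taking the maximum gives $\Psi\ge c\log^2k/\sqrt{mk}$. Now apply (5).

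*Upper bound.* We estimate $\Phi$. Write $Z'_{ij}=\gamma_{ij}/(\Lambda'_i+\Lambda'_j)$, where the $\gamma_{ij}\sim\mathcal G(m,1)$ are independent of each other and of $(\Lambda,\Lambda')$. Put
$$U=1+\max_i\max\{\Lambda_i,\Lambda'_i\},\qquad t_i=\min\{\Lambda_i,1\},\qquad\Delta=\min_{i\ne j}\sum_{l\ne i,j}t_l\min\{\gamma_{il},\gamma_{jl}\}.$$
Condition on $(\Lambda,\Lambda',\gamma)$, and let $s=M^{-1/2}G$ and $\bar s=\Lambda^Ts/S$. Since $M\mathbf 1=\Lambda$, we have $\operatorname{Var}\bar s=1/S$.

In the network defined by $M$, edge $\{i,l\}$ has resistance at most $4U/(\gamma_{il}t_it_l)$. Using the $k-2$ two-step paths from $i$ to $j$ in parallel,
$$\operatorname{Var}(s_i-s_j)\le4U(1/t_i+1/t_j)/\Delta .$$
Average over $j$ with weights $\Lambda_j/S$. Convexity of the variance, with $\Lambda_j/t_j\le1+\Lambda_j$ and $\Lambda_i^2/t_i\le U^2$, gives
$$\operatorname{Var}\big(\Lambda_i(s_i-\bar s)\big)\le4U^3(2+k/S)/\Delta .$$
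The Gaussian maximal inequality and Cauchy–Schwarz now yield
$$\Phi\le\mathbb E\frac U{\sqrt S}+\sqrt{8\log(2k)\;\mathbb E[U^3(2+k/S)]\;\mathbb E[1/\Delta]}. \tag{14}$$
Both $\Lambda$ and $\Lambda'$ have the prior law. Hence, for fixed $q$ and large $k$, $\mathbb EU^q=O(\log^qk)$ and $\mathbb E(k/S)^q=O(1)$.

It remains to bound $\mathbb E[1/\Delta]$. For fixed $i,j$, the summands defining $\Delta$ are independent. For $x<1$ we have $\mathbb P(t_l\le x)\le x$ and, by Chernoff's bound, $\mathbb P(\gamma_{il}\le mx)\le ex$. So each summand is at most $\varepsilon m$ with probability at most $7\sqrt\varepsilon$. If the sum is at most $\varepsilon m(k-2)/2$, then at least half of the summands are at most $\varepsilon m$. Thus, for $\varepsilon<1/49$,
$$\mathbb P\big(\Delta\le\varepsilon m(k-2)/2\big)\le k^22^k(7\sqrt\varepsilon)^{(k-2)/2}.$$
Integrating this tail gives $\mathbb E[1/\Delta]=O(1/(mk))$ for large $k$. Substituting in (14) and applying (4) completes the proof. ∎
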